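# The Ehrenfest Gap of Andreev Billiards on Negatively Curved Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bogoliubov–de Gennes equation is studied on a closed surface of negative curvature, a fixed part of which is superconducting. The pair potential is smooth and non-negative. In units of $\hbar v_F$ it stays bounded below inside the superconductor, and it and its derivatives grow more slowly than any power of the Fermi wave number $k_F$. If some geodesic avoids the superconductor, the lowest excitation energy is proved to be asymptotic to $\pi\hbar v_F\lambda_*/(2\ln k_F)$, without any averaging. This establishes the predicted Ehrenfest gap for these systems, including its constant. The exponent $\lambda_*$ is the *smallest* Lyapunov exponent of the motion that avoids the superconductor. We also bound the number of levels below any multiple of the gap. If the curvature is constant, or the trapped geodesics form a basic set, the upper and lower bounds have the same exponent and locate the energy at which Bohr–Sommerfeld counting fails.

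## I. Introduction

A normal metal in contact with a superconductor loses its low-lying excitations. Argaman and Zee [1] described this effect for a cavity with a random scattering matrix. They found that the density of states at the Fermi level is multiplied by $(1-|f|^2)/(1+|f|^2)$, where the Andreev amplitude $f$ tends to one as the normal lead is closed. Their ensemble was meant to cover clean chaotic cavities as well as dirty ones. They noted, however, that the usual sum over classical orbits violates unitarity, and that with Andreev reflection this spoils even the leading order. What a given clean system does was thus left undecided.

The difficulty is plainest in the excitation spectrum. A path that spends a time $t$ between two Andreev reflections has its lowest Bohr–Sommerfeld level at $\pi\hbar/2t$. Arbitrarily long paths exist, so orbit counting gives no hard gap, whereas random matrices give one [2]. Lodder and Nazarov [3] proposed that the gap is governed by the Ehrenfest time $t_E\sim\lambda^{-1}\ln k_F$, with $\lambda$ a Lyapunov exponent. Several approximate theories [4–8] developed this proposal, and the accepted prediction is $\pi\hbar/2t_E$ when $t_E$ greatly exceeds the dwell time; see Ref. [9] for a review. These theories use artificial diffraction, adiabatic or effective random-matrix descriptions, saddle points, or formal orbit sums. None gives a proof that no level lies below the gap.

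We prove the prediction here from the wave equation itself, for negatively curved surfaces. The proof also decides which exponent belongs in $t_E$ when the instability varies from orbit to orbit, and it counts the levels above the gap.

The closest rigorous work concerns absorbing operators, to which our problem reduces. Trapping is known to cost a logarithm in their resolvent [10]. Corresponding upper bounds are known for thin hyperbolic trapped sets [11]. The fractal uncertainty principle [12] gives decay estimates on negatively curved surfaces without a thinness assumption [13,14]. These results concern orders of magnitude and, as far as we know, neither the constant nor the level count was known. We take the use of the fractal uncertainty principle and of orbit-dependent Ehrenfest times from Ref. [14], and a Cauchy estimate for words from Ref. [15]. Long Gaussian beams were used for resolvent lower bounds in Ref. [16]. A related factor $\pi/2$ occurs in Wei's semigroup estimate [17]. The main new step is to locate, to relative accuracy $o(1)$, the time at which a trapped wave is lost.

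The model and the theorems are stated in the next subsection. Section II follows wave packets up to the Ehrenfest time, section III applies the result to the spectrum, and section IV lists what remains open. Three lemmas of classical dynamics are proved in the appendix.

### Preliminaries

Let $\Sigma$ be a smooth compact connected surface without boundary and with strictly negative curvature. Put $h=1/k_F$ and $L=\ln(1/h)$, set $v_F=1$, and measure energies in units of $\hbar v_Fk_F$. The Hamiltonian is

$$
H=\begin{pmatrix}P&hW\\ hW&-P\end{pmatrix},\qquad P=\tfrac12(-h^2\nabla^2-1). \tag{1}
$$

The superconductor is a fixed non-empty open set $\Omega\subset\Sigma$. The smooth function $W$ may depend on $h$, subject to three conditions:

- $W\ge0$, and $W=0$ outside $\Omega$.
- On each compact subset of $\Omega$, $W$ is bounded below by a positive constant for small $h$.
- $W$ and each of its derivatives are $O(h^{-\alpha})$ for every $\alpha>0$.

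Thus the coherence length $1/W$ and the width of the interface may stay finite or shrink slowly to zero.

In terms of the combinations $u\pm iv$ of the electron and hole components, $H$ is off-diagonal, with entries $Q$ and $Q^*$, where

$$
Q=P-ihW. \tag{2}
$$

Its eigenvalues are therefore $\pm E_1,\pm E_2,\dots$, where $E_1\le E_2\le\cdots$ are the singular values of $Q$.

Let $K\subset S^*\Sigma$ be the set of unit covectors whose geodesic never enters $\Omega$. **We assume throughout that $K$ is non-empty.** For a flow-invariant probability measure $\mu$, write $\lambda_\mu$ for its mean positive Lyapunov exponent and $s_\mu$ for its Kolmogorov–Sinai entropy. Let $\mathcal M(K)$ be the set of such measures supported on $K$, and put

$$
\lambda_*=\min_{\mu\in\mathcal M(K)}\lambda_\mu>0 .
$$

**Theorem 1.** *Under these assumptions, as $h\to0$,*

$$
E_1=(1+o(1))\,\frac{\pi h\lambda_*}{2L}. \tag{3}
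$$

Equivalently, $\|Q^{-1}\|\sim 2L/(\pi\lambda_*h)$. To describe the higher levels, define

$$
\mathcal N(\lambda)=\#\Big\{j:\ E_j\le\frac{\pi h\lambda}{2L}\Big\},\qquad
\gamma(\lambda)=\min\{\lambda_\mu-s_\mu:\ \mu\in\mathcal M(K),\ \lambda_\mu\le\lambda\}.
$$

**Theorem 2.** *Under the same assumptions, fix $\lambda>\lambda_*$.*

*(a) $\mathcal N(\lambda)\le h^{-1+\gamma(\lambda)/\lambda-o(1)}$.*

*(b) $\mathcal N(\lambda)\ge h^{-1+(\lambda_\mu-s_\mu)/\lambda+o(1)}$ for every ergodic $\mu\in\mathcal M(K)$ with $\lambda_\mu<\lambda$.*

*(c) If the curvature is constant, or if $K$ is a basic set (locally maximal and transitive), then*

$$
\lim_{h\to0}\frac{\ln\mathcal N(\lambda)}{L}=1-\frac{\gamma(\lambda)}{\lambda}. \tag{4}
$$

## II. Wave packets up to the Ehrenfest time

Write $U(t)=e^{-itP/h}$ and $M(t)=e^{-itQ/h}$. The latter is a contraction for $t\ge0$. We show that, for times of order $L$, it is small except on states carried by orbits whose total stretching is at most $1/h$. Standard semiclassical calculus [18] and standard facts on Anosov flows [19] are used freely.

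### A. Generalities

An error is called *negligible* if it is $O(h^k)$ for every $k$. Constants $c,C>0$ do not depend on $h$. Those multiplying the small parameter $\delta$ or the time $m$ below do not depend on $\delta$ either.

**Classical motion.** Let $\varphi_t$ be the flow of $p=\frac12(|\xi|^2-1)$ on the band $|p|\le\frac14$. There is a Hölder continuous invariant splitting $E_u\oplus E_s\oplus E_c$ of the tangent space. The plane $E_c$ is spanned by the flow and the dilation of $\xi$. It is symplectically orthogonal to $E_u\oplus E_s$, and $d\varphi_t$ grows at most linearly on it.

For $t\ge0$ let $J_t(\rho)=\exp\int_0^t\lambda^u(\varphi_s\rho)\,ds$ be the stretching of $E_u$, and put $J_{-t}(\rho)=J_t(\varphi_{-t}\rho)$. Then $\lambda_\mu=\int\lambda^u d\mu$, and

$$
\|d\varphi_t(\rho)\|\asymp J_t(\rho),\qquad ce^{\Lambda_0|t|}\le J_t\le Ce^{\Lambda_1|t|} \tag{5}
$$

with $\Lambda_0,\Lambda_1>0$. For any function $f$ we write $\bar f=\int_0^1f\circ\varphi_t\,dt$.

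**Lemma 1.** *Let $\ell^2\le c\sigma$. Suppose that $d(z_{k+1},\varphi_1z_k)\le\sigma$ for all $k$, and that the displacement from $\rho$ to $z_0$ has length at most $\ell$ and $E_u$-component at most $\sigma$. As long as $\sigma J_j(\rho)\le c$,*

$$
d(z_j,\varphi_j\rho)\le C\big(\sigma J_j(\rho)+(1+j)\ell\big),\qquad
\sum_{k<j}\bar\lambda^u(z_k)=\ln J_j(\rho)+O(1).
$$

*The same holds backward in time, with $E_s$ in place of $E_u$.*

Fix a small $\delta>0$ and set

$$
m=\lfloor\delta L\rfloor,\qquad \epsilon=\Lambda_0\delta/5,\qquad r=h^{1/2-\epsilon},\qquad R=h^{-1/2+2\epsilon}. \tag{6}
$$

A *chain* is a sequence with $d(z_{k+1},\varphi_1z_k)\le Cr$. Let $n_\pm(\rho)$ be the least $j\ge0$ with $J_{\pm j}(\rho)\ge R$. This is slightly less than half the Ehrenfest time of the orbit.

Since $rR=h^\epsilon$, Lemma 1 shows that a chain stays within $Ch^\epsilon$ of the true orbit of $z_i$ for $n_+(z_i)$ steps forward and $n_-(z_i)$ steps backward. With $\Phi(i,j)=\sum_{i\le k<j}\bar\lambda^u(z_k)$, we have in these ranges

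$$
\ln J_j(z_i)=\Phi(i,i+j)+O(1),\qquad \ln J_{-j}(z_i)=\Phi(i-j,i)+O(1). \tag{7}
$$

**Wave packets.** Choose a finite atlas and a subordinate partition $\sum\chi_j^2=1$. Let $e_z$ be $\chi_j$ times the normalized Gaussian coherent state centered at a point $z$ over chart $j$. Put $(T\psi)(z)=\langle e_z,\psi\rangle$. We use the measure $dz/(2\pi h)^2$, with the sum over charts understood. Then $\|T\|\le1$ and $T^*T-1$ is negligible.

Call a symbol *mild* if it is supported in the band, and it and its derivatives are $O(h^{-\alpha})$ for all $\alpha>0$. For mild $b$ we use three standard facts.

(i) $\mathrm{Op}(b)=T^*bT+O(h^{1/3})$.

(ii) For $|t|\le1$, the operator $TU(t)\mathrm{Op}(b)T^*$ changes negligibly if its kernel is restricted to the pairs $(z',z)$ with $d(z',\varphi_tz)\le r$ and $d(z,\operatorname{supp}b)\le r$.

(iii) Up to a negligible error, $\mathrm{Op}(b)$ changes the energy $P$ by at most $h^{1-\epsilon}$. This holds because its $k$-fold commutator with $P$ has norm at most $h^{k-o(1)}$.

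Let $\Pi$ and $\Pi'$ be the spectral projections onto $|P|\le h^{1-\epsilon}$ and $|P|\le h^{1-2\epsilon}$. Majorize $\Pi'$ by $\theta(P/h^{1-2\epsilon})$, where $\hat\theta$ is smooth and compactly supported. By (ii), for small $t$ the overlap $\langle e_z,U(t)e_z\rangle$ is negligible unless $|t|\le Cr$. Fourier inversion gives, for $z$ near $S^*\Sigma$,

$$
\|\Pi'e_z\|^2\le Crh^{-2\epsilon}=Ch^{1/2-3\epsilon}. \tag{8}
$$

**Words.** Take $\chi_0\in C_c^\infty((-\frac14,\frac14);[0,1])$ equal to one near zero. The operator $U(-t)M(t)\chi_0(P)$ solves a dissipative equation with generator $-U(-t)WU(t)$. Solving it order by order in the symbol calculus gives, up to a negligible error,

$$
M(1)\chi_0(P)=U(1)\mathrm{Op}(b),\qquad b=\chi_0(p)e^{-\bar W}+O(h^{1/2}), \tag{9}
$$

with $b$ mild. By (iii), on states with energy near zero the factor $\chi_0(P)$ may be inserted at each of $O(L)$ steps.

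Fix a smooth function $a\ge0$ on $\Sigma$, independent of $h$ and positive exactly on $\Omega$. Take $\eta>0$ with $3\eta<\max_{S^*\Sigma}\bar a$. Choose a smooth $0\le\chi\le1$ that equals one where $\bar a\ge\eta$ and vanishes where $\bar a\le\eta/2$. Define

$$
M_0=U(1)\mathrm{Op}((1-\chi)b),\qquad M_1=U(1)\mathrm{Op}(\chi b),\qquad M_w=M_{w_{n-1}}\cdots M_{w_0}
$$

for words $w\in\{0,1\}^n$ with $n=O(L)$. By (i), $\|M_w\|\le2$.

On the support of $\chi$ we have $\bar W\ge c_\eta>0$. Hence (i) also gives $\|(M_0+\zeta M_1)^n\|\le2$ on the circle $|\zeta|=e^{c_\eta}$. Cauchy's estimate yields

$$
\Big\|\sum_{w\text{ with more than }k_0\text{ ones}}M_w\Big\|\le2\sum_{k>k_0}e^{-c_\eta k}. \tag{10}
$$

Finally, let $\mathsf M_i$ be $TM_iT^*$ with its kernel restricted as in (ii). The product $\mathsf M_w$ differs negligibly from $TM_wT^*$. Its kernel is an integral over chains with $\bar a(z_j)\le\eta+Cr$ whenever $w_j=0$. We call these chains *admissible*. Any condition on $z_j$ that all the chains in question satisfy may be inserted into the product as an indicator function.

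### B. Orbits that outlive their Ehrenfest time

A set $Y\subset\mathbb R$ is *$\nu$-porous above the scale $\sigma$* if every interval $I$ with $|I|\ge\sigma$ contains an interval of length $\nu|I|$ that misses $Y$.

We use the fractal uncertainty principle [12] in its form for unbounded sets (Ref. [14], Sec. 2). If $Y$ and $Z$ are $\nu$-porous above $\sigma$, and $h'\ge\sigma^2$, then on $L^2(\mathbb R)$

$$
\|1_Z(x)\,1_Y(-ih'\partial_x)\|\le C(\sigma^2/h')^\beta, \tag{11}
$$

where $C,\beta>0$ depend only on $\nu$. The quoted case is $\sigma=h'\le1$. The general case follows by dilating both sets by $\sigma/h'$.

Let $\mathcal S=\{|p|\le L^2r\}$. Given two sets $I_\pm$ of at most $k_0$ integers, define

$$
X_\pm=\{\rho\in\mathcal S:\ \bar a(\varphi_{\pm j}\rho)\le2\eta\ \text{ for all } 1\le j<n_\pm(\rho),\ j\notin I_\pm\}.
$$

Near a point $\rho_0\in S^*\Sigma$, work in a chart. Let $y_u$ be the affine function that vanishes at $\rho_0$, whose differential vanishes on $E_s\oplus E_c$ there and equals one on a unit vector of $E_u$. Define $y_s$ by exchanging $E_u$ and $E_s$.

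**Lemma 2.** *Let $B$ be a ball about $\rho_0$ of radius at most $Cre^{2\Lambda_1m}$, with $\delta$ small. Then $y_u(X_+\cap B)$ and $y_s(X_-\cap B)$ are $\nu$-porous above the scale $C/R$. The constants are independent of $h$, $\rho_0$ and $I_\pm$.*

**Proposition 1.** *For small $\delta$ there is $\beta'>0$ such that, uniformly in $I_\pm$ and in words $w$ of length $m$,*

$$
\|1_{X_+}\mathsf M_w1_{X_-}\|\le Ch^{\beta'}.
$$

*Proof.* Put $\ell=re^{\Lambda_1m}$. Divide $\mathcal S$ into cells of diameter $O(\ell)$ about the points of a maximal $\ell$-separated subset of $S^*\Sigma$. By Lemma 1, a chain of $m$ steps ending at $z'$ starts within $C\ell$ of $\varphi_{-m}z'$. Each $z'$ is therefore reached from a bounded number of cells, and it suffices to treat one cell.

Let its center be $\rho_0$, and put $\rho_1=\varphi_m\rho_0$. The cell lies in the ball $B_0$ of radius $C\ell$ about $\rho_0$. Its chains end in the ball $B_1$ of radius $\ell'=C\ell e^{\Lambda_1m}$ about $\rho_1$. We must bound $\langle\psi_1,M_w\psi_0\rangle$ for

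$$
\psi_0=T^*1_{X_-\cap B_0}g_0,\qquad \psi_1=T^*1_{X_+\cap B_1}g_1,\qquad \|g_0\|=\|g_1\|=1 .
$$

Let $\iota_k:L^2(\Sigma)\to L^2(\mathbb R^2)$ cut off to a chart around $\rho_k$. Take $y_s$ at $\rho_0$ and $y_u$ at $\rho_1$, and let hats denote Weyl quantization. Let $Y$ be the $r$-neighborhood of $y_s(X_-\cap B_0)$. Choose $0\le f\le1$ equal to one on the $r$-neighborhood of $y_u(X_+\cap B_1)$, supported in its $2r$-neighborhood, and with $f^{(k)}=O(r^{-k})$.

For $z\in B_0$ we have $\|(\hat y_s-y_s(z))^k\iota_0e_z\|\le C_kh^{k/2}$, and similarly in $B_1$. Hence $1_Y(\hat y_s)$ fixes $\iota_0\psi_0$, and $f(\hat y_u)$ fixes $\iota_1\psi_1$, up to negligible errors. Let $\omega$ be a smooth cutoff to the ball of radius $h^{2/5}$ about $\rho_0$, equal to one on the ball of half that radius. Set $G=\iota_1M_w\iota_0^*\hat\omega$. Then, up to a negligible error,

$$
|\langle\psi_1,M_w\psi_0\rangle|\le\|f(\hat y_u)\,G\,1_Y(\hat y_s)\|. \tag{12}
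$$

Let $y$ be the linearization of $y_u\circ\varphi_m$ at $\rho_0$. We claim that

$$
\|\hat y_uG-G\hat y\|\le h^{3/5-C\delta}. \tag{13}
$$

To see this, extend $y_u$ to a compactly supported symbol and move it through $M_w$ one letter at a time by Egorov's theorem. Only finitely many derivatives of $y_u\circ\varphi_j$ enter, and they are $O(e^{Cm})$, so the error is at most $h^{1-C\delta}$. Moving the resulting symbol through $\hat\omega$ costs $h^{3/5-C\delta}$. On the support of $\omega$, replacing $y_u\circ\varphi_m$ by $y$ costs $h^{4/5-C\delta}$. This proves (13).

Now $\int|\tau\hat f(\tau)|\,d\tau\le C\ell'/r^2\le h^{-1/2-C\delta}$. Fourier inversion and Duhamel's formula turn (13) into

$$
\|f(\hat y_u)G-Gf(\hat y)\|\le h^{1/10-C\delta}.
$$

It remains to bound $\|f(\hat y)1_Y(\hat y_s)\|$. The differential of $y$ vanishes on $E_s\oplus E_c$ and has size $J_m(\rho_0)$ on $E_u$. Thus $[\hat y,\hat y_s]=\pm ih'$ with

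$$
h'\asymp hJ_m(\rho_0)\ge ch^{1-5\epsilon}.
$$

By the Stone–von Neumann theorem, (11) applies to this pair. Since $r\ll1/R$, Lemma 2 shows that $Y$ and $\operatorname{supp}f$ are $\nu/2$-porous above $\sigma=C/R$. Finally $\sigma^2/h'\le Ch^\epsilon$, so the norm is at most $Ch^{\beta\epsilon}$. ∎

### C. The slowly stretching orbits

Fix $0<\lambda'<\lambda''$. Let $\gamma'$ be the infimum of $\lambda_\mu-s_\mu$ over the invariant probability measures on $S^*\Sigma$ that satisfy

$$
\int a\,d\mu\le3\eta,\qquad \int\lambda^u\,d\mu\le\lambda''. \tag{14}
$$

Ruelle's inequality gives $\gamma'\ge0$.

**Proposition 2.** *Let $n=\lfloor L/\lambda'\rfloor$ and $\vartheta>0$. For small $\delta$, and then small $h$,*

$$
\Pi M(n)\Pi=A+B,\qquad \|A\|\le\vartheta,\qquad \|B\|_{\rm HS}^2\le h^{-1-4\epsilon+\gamma'/\lambda''-o(1)} .
$$

*If no invariant measure satisfies (14), one may take $B=0$.*

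*Proof.* Choose $k_0$ so that (10) is at most $\vartheta/2$. There remain $O(L^{k_0})$ words. Fix one of them, $w$. Because of the factor $\Pi$ on the right, we need only consider admissible chains with $|p(z_0)|\le r$. They stay in $\mathcal S$.

Put $n'=n-\lceil C_1m\rceil$, with $C_1$ a large constant. Let $S$ be the set of $\rho\in\mathcal S$ such that $J_{n'}(\rho)\le1/h$ and $\bar a(\varphi_j\rho)\le2\eta$ for all but $k_0$ of the integers $0\le j<n'$. Put $\tilde S=\bigcup_{|j|\le n}\varphi_jS$.

Sort the chains by $k=n_+(z_0)$. If $k\ge n-2m$, then $z_0\in S$. Otherwise put $i_1=k+m$ and $i_2=k+2m$.

We first show that $n_-(z_{i_1})\le i_1$. If not, (7) gives

$$
\ln J_{-i_1}(z_{i_1})=\Phi(0,k)+\Phi(k,i_1)+O(1)\ge\ln R+\Lambda_0m-O(1),
$$

which contradicts $n_-(z_{i_1})>i_1$. The chain therefore follows the backward orbit of $z_{i_1}$ for the full time $n_-(z_{i_1})$. Hence $z_{i_1}\in X_-$, with $I_-$ determined by $w$ and $k$. There are now two cases.

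*Case 1: $n_+(z_{i_2})\le n-i_2$.* Then $z_{i_2}\in X_+$ for the same reason. The corresponding operator contains the factor of Proposition 1, and has norm $O(h^{\beta'})$.

*Case 2: $n_+(z_{i_2})>n-i_2$.* The chain follows the orbit of $z_{i_2}$ forward until time $n$, and backward for $j=\min(n_-(z_{i_2}),i_2)$ steps. Suppose that $j<i_2$. Then $j\ge2m$ for small $\delta$, and

$$
\Phi(i_2-j,i_2)\ge\ln R-O(1),\qquad \Phi(0,i_2)\le\ln R+Cm .
$$

Thus $\Phi(0,i_2-j)\le Cm$, and (5) and (7) give $i_2-j\le C_1m$. In either event, the true orbit of $z_{i_2}$ follows the last $n'$ steps of the chain, with stretching at most $CR^2\le1/h$. Hence $z_{i_2}\in\tilde S$.

These cases are separated by indicator functions of $z_0$ and $z_{i_2}$, and give $O(L^{k_0+1})$ terms in all. We put the terms of Case 1, the tail (10) and all negligible errors into $A$.

Every other term has a left factor $\Pi T^*\mathsf M_{w'}1_{\tilde S}$, with $w'$ a final part of $w$. By (iii), this factor differs negligibly from $\Pi M_{w'}\Pi'T^*1_{\tilde S}$. Let $B$ be the sum of the terms so modified. By (8),

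$$
\|B\|_{\rm HS}^2\le L^C\,h^{1/2-3\epsilon}\,h^{-2}\operatorname{vol}(S)\le h^{-1-4\epsilon-o(1)}\operatorname{vol}_{S^*\Sigma}(S_0),
$$

where $S_0$ is the radial projection of $S$ onto $S^*\Sigma$.

Take $\delta$ so small that $\lim L/n'<\lambda''$. For $\rho\in S_0$, the time average of the orbit over $[0,n']$ is then a probability measure satisfying (14). If no invariant measure satisfies (14), weak compactness shows that $S_0$ is empty for small $h$.

Otherwise we use the large-deviation bound for Anosov flows [20]. It states that the volume of the points whose time average over $[0,t]$ lies in a closed set of measures is at most $\exp(-t\inf(\lambda_\mu-s_\mu)+o(t))$, the infimum being over the invariant measures in that set. Thus $\operatorname{vol}(S_0)\le e^{-\gamma'n'+o(L)}\le h^{\gamma'/\lambda''-o(1)}$. ∎

## III. Application to the Andreev spectrum

### A. An upper bound on the number of levels

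The factor $\pi/2$ comes from conservation of probability, through the following inequality.

**Lemma 3.** *If $\psi$ is a unit vector in the domain of $Q$ and $\|M(t)\psi\|\le\vartheta$, with $0<\vartheta\le1$, then*

$$
\|Q\psi\|\ge\frac{\pi h}{2t}\big(1-3\sqrt\vartheta\big).
$$

*Proof.* Put $F(s)=\sqrt{2W}\,M(s)\psi$. Then $\|F(s)\|^2=-\frac d{ds}\|M(s)\psi\|^2$. Using this identity for $\psi$ and for $Q\psi$, we obtain

$$
\int_0^t\|F\|^2\ge1-\vartheta^2,\qquad \int_t^\infty\|F\|^2\le\vartheta^2,\qquad \int_0^\infty\|F'\|^2\le h^{-2}\|Q\psi\|^2 .
$$

Multiply $F$ by the function that equals one on $[0,t]$ and falls linearly to zero at $t(1+\sqrt\vartheta)$. Wirtinger's inequality for functions vanishing at one endpoint gives

$$
\frac{\pi\sqrt{1-\vartheta^2}}{2t(1+\sqrt\vartheta)}\le\frac{\|Q\psi\|}{h}+\frac{\sqrt\vartheta}{t},
$$

and the claim follows. ∎

Fix any $\lambda>0$, and take $\lambda<\lambda'<\lambda''$ and $n=\lfloor L/\lambda'\rfloor$. Let $V$ be the span of the right singular vectors of $Q$ counted by $\mathcal N(\lambda)$. By Lemma 3, every unit vector $\psi\in V$ satisfies

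$$
\|M(n)\psi\|\ge c_1=\tfrac19(1-\lambda/\lambda')^2 .
$$

Since $P=Q+ihW$, both $\|P\psi\|$ and $\|PM(n)\psi\|$ are at most $h^{1-o(1)}$. Consequently $\|\Pi M(n)\Pi\psi\|\ge c_1-o(1)$. Proposition 2 with $\vartheta=c_1/4$ gives $\|B\psi\|\ge c_1/2$, and therefore

$$
\mathcal N(\lambda)\le4c_1^{-2}\|B\|_{\rm HS}^2. \tag{15}
$$

As $\eta\downarrow0$ and $\lambda''\downarrow\lambda$, the compact sets of invariant measures defined by (14) decrease to $\{\mu\in\mathcal M(K):\lambda_\mu\le\lambda\}$. If $\lambda<\lambda_*$, one of them is empty. Then $B=0$, so

$$
\mathcal N(\lambda)=0\quad\text{for }\lambda<\lambda_*\text{ and small }h. \tag{16}
$$

If $\lambda>\lambda_*$, upper semicontinuity of the entropy gives $\gamma'\to\gamma(\lambda)$. Letting $\delta\to0$ first, we obtain Theorem 2(a) from (15).

### B. Construction of levels

Let $\mu\in\mathcal M(K)$ be ergodic, and take $\lambda_\mu<\lambda'<\lambda$. Now put $n=2\lceil L/2\lambda'\rceil$ and $N=n/2+m$. We need many orbits that linger near $K$ and then enter the superconductor at a common time.

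**Lemma 4.** *For small $\delta$ there are $d_0>0$, an integer $C_0$, and sets $D\subset S^*\Sigma$ of volume at least $\exp(-n(\lambda_\mu-s_\mu)-C\delta L)$, such that every $\rho\in D$ has the following properties.*

*(a) $J_t(\rho)\le R$ for $-N\le t\le N+m+1$.*

*(b) The distance from $\varphi_t\rho$ to $K$ is at most $h^\epsilon$ for $|t|\le n/2+1$, at most $d_0$ for $|t|\le N$, and at least $3d_0$ for $t=N+C_0$.*

*(c) For at least $cm$ integers $j\in[N,N+m)$, the same for all $\rho$, we have $\bar a(\varphi_{j+s}\rho)\ge c$ for $0\le s\le s_0$. Here $c$ and $s_0\in(0,1)$ depend only on $\Sigma$ and $a$.*

Remove from $D$ the points within $Cr$ of a closed geodesic of length at most $C_0+2$. This removes a volume $O(r^2)$, which is much less than $\operatorname{vol}D$ for small $\delta$. Choose points $\rho_\alpha$ successively in what is left, each time discarding the $Cr$-neighborhood of $\{\varphi_t\rho_\alpha:|t|\le C_0+1\}$. The number of points obtained is at least

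$$
c\,r^{-2}\operatorname{vol}D\ge h^{-1+(\lambda_\mu-s_\mu)/\lambda'+C\delta}. \tag{17}
$$

Let $e_\alpha$ be a packet at $\rho_\alpha$, taken in a chart with $\chi_j\ge c$ at that point. We claim that, for $|t|\le n+1$, the overlap $\langle e_{\alpha'},U(t)e_\alpha\rangle$ is negligible unless $\alpha=\alpha'$ and $|t|\le Cr$.

For $|t|\le C_0+1$ this follows from (ii), the choice of the points and the Anosov closing lemma. By symmetry it remains to consider $t>C_0+1$. A non-negligible overlap then requires a chain from $\rho_\alpha$ to $\varphi_{\lfloor t\rfloor-t}\rho_{\alpha'}$. Prolong this chain by the true orbit. By Lemma 1 and (a), its point at time $N+C_0$ lies within $Ch^\epsilon$ of both

$$
\varphi_{N+C_0}\rho_\alpha\qquad\text{and}\qquad\varphi_{N+C_0-t}\rho_{\alpha'} .
$$

Since $|N+C_0-t|\le N$, this contradicts (b). The claim is proved.

For coefficients with $\sum|c_\alpha|^2=1$, put

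$$
v=h^{-1/4}\sum_\alpha c_\alpha e_\alpha,\qquad v_0=\frac1{s_0}\int_0^{s_0}U(s)v\,ds,\qquad v_1=U(-n/2)v_0 .
$$

Because $p(\rho_\alpha)=0$, short-time propagation of a Gaussian gives

$$
\langle e_\alpha,U(\tau\sqrt h)e_\alpha\rangle=\chi_j(\rho_\alpha)^2e^{-|\nabla p(\rho_\alpha)|^2\tau^2/4}+O(h^{1/2-C\epsilon})
$$

for $|\tau|\le Ch^{-\epsilon}$. It follows that $\|v_1\|\le C$. Moreover, on $|t|\le n$ the autocorrelation $\Gamma(t)=\langle v_1,U(t)v_1\rangle$ is negligible outside $[-2,2]$, and

$$
\int_{-2}^2|\Gamma|\le C,\qquad \Gamma_0=\int_{-2}^2\Gamma\ge c, \tag{18}
$$

with constants independent of $\delta$ and of the $c_\alpha$.

For $0\le s\le n$, facts (ii), (a) and (b) localize $U(s)v_1$ within $Ch^\epsilon$ of $K$. There $W\le h^{\epsilon-o(1)}$. Fact (i) and Duhamel's formula give

$$
\|M(s)v_1-U(s)v_1\|\le h^{\epsilon/2}\qquad(0\le s\le n). \tag{19}
$$

In particular $M(n+2m)v_1=M(N+m)v_0+O(h^{\epsilon/2})$. At each step $j$ listed in (c), the state $M(j)v_0$ is localized where $\bar W\ge c$. By (9) and (i), that step reduces its norm by a fixed factor. Hence

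$$
\|M(n+2m)v_1\|\le Ch^{c\delta}. \tag{20}
$$

Let $g(s)=\sin(\pi s/2n)$ on $[0,n]$, let $g=1$ on $[n,n+2m]$, and let $g$ fall linearly to zero during one further unit of time. Our trial state is

$$
\psi=\int g(s)M(s)v_1\,ds,\qquad Q\psi=-ih\int g'(s)M(s)v_1\,ds .
$$

By (18) and (19), the part of $\psi$ with $s\le n$ has squared norm $\Gamma_0n/2+O(1)$. The remainder equals

$$
M(n)\int_0^{2m+1}g(n+s)M(s)v_1\,ds,
$$

and the same two equations bound its norm by $C\sqrt m$. For $Q\psi$ we argue in the same way, using (20) on the last unit interval. The result is

$$
\|\psi\|\ge(1-C\sqrt\delta)\sqrt{\Gamma_0n/2},\qquad \|Q\psi\|\le(1+o(1))\frac{\pi h}{2n}\sqrt{\Gamma_0n/2}.
$$

The linear map $(c_\alpha)\mapsto\psi$ is therefore injective. For small $\delta$ we have $\|Q\psi\|\le(\pi h\lambda/2L)\|\psi\|$ on its range. By the min–max principle, $\mathcal N(\lambda)$ is at least (17). Letting $\delta\to0$ and $\lambda'\uparrow\lambda$ proves Theorem 2(b).

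### C. The gap and the counting law

The minimum $\lambda_*$ is attained at an ergodic measure. Theorem 2(b) thus gives $\mathcal N(\lambda)\to\infty$ for every $\lambda>\lambda_*$. Together with (16), this proves Theorem 1.

For Theorem 2(c), suppose first that the curvature is constant. All the $\lambda_\mu$ are then equal, and an ergodic measure of maximal entropy on $K$ makes (a) and (b) agree.

Suppose next that $K$ is a basic set. For each real $\tau$, the functional $s_\mu-\tau\lambda_\mu$ has a unique maximizer $\mu_\tau$ in $\mathcal M(K)$, which is ergodic [21]. Its exponent is continuous in $\tau$ and tends to $\lambda_*$ as $\tau\to\infty$. Write $\lambda_{\rm r}$ for the exponent of $\mu_1$.

If $\lambda_1\ge\lambda_{\rm r}$, then $\gamma(\lambda_1)$ is attained at $\mu_1$. If $\lambda_*<\lambda_1<\lambda_{\rm r}$, choose $\tau>1$ with $\lambda_{\mu_\tau}=\lambda_1$. Every $\mu$ with $\lambda_\mu\le\lambda_1$ satisfies

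$$
s_\mu-\lambda_\mu=(s_\mu-\tau\lambda_\mu)+(\tau-1)\lambda_\mu\le s_{\mu_\tau}-\lambda_1 ,
$$

so $\gamma(\lambda_1)$ is attained at $\mu_\tau$. Apply (b) to these measures and let $\lambda_1\uparrow\lambda$. Since $\gamma$ is convex, it is continuous on $(\lambda_*,\infty)$, and (4) follows. ∎

We can now compare with orbit counting. For a basic set, the classical escape rate is $\gamma_{\rm cl}=\min(\lambda_\mu-s_\mu)$ [21]. The Bohr–Sommerfeld rule assigns about $h^{-1}e^{-\gamma_{\rm cl}t}$ levels to paths longer than $t$, and so predicts the exponent $1-\gamma_{\rm cl}/\lambda$. Our results give three regimes.

- For $\lambda>\lambda_{\rm r}$, this exponent is correct.
- For $\lambda_*<\lambda<\lambda_{\rm r}$, it is too large, by uniqueness of $\mu_1$. Levels still exist, and their number has the smaller exponent (4).
- For $\lambda<\lambda_*$, there are no levels.

As an example, take curvature $-1$, and let $s_{\rm top}$ be the topological entropy of $K$. The gap is asymptotic to $\pi h/2L$ for every $\Omega$ with $K$ non-empty. For $\lambda>1$ the counting exponent is $1-(1-s_{\rm top})/\lambda$, which tends to $s_{\rm top}$ at the edge. If $s_{\rm top}>0$, continuing this formula below the edge would give a positive power of $k_F$ levels there. None of them exists.

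## IV. Conclusions and outlook

On a negatively curved surface, with a real and slowly varying pair potential and at least one trapped geodesic, the proximity gap is $\pi\hbar/2t_E$ to leading order. Here $t_E$ is the longest Ehrenfest time available among the trapped orbits. An orbit carries a Bohr–Sommerfeld level as long as its stretching stays below about $k_F$. Beyond that, the conditions of having avoided the superconductor in the past and of avoiding it in the future become incompatible, by the fractal uncertainty principle.

The proof gives no rate of convergence. It does not cover hard-wall billiards, step-like pair potentials, or pair potentials comparable to the Fermi energy. It keeps $\Omega$ fixed, so it does not reach the narrow contacts for which the random-matrix gap is expected. For a general trapped set in variable curvature, we have not shown that the two bounds of Theorem 2 agree. Finally, a magnetic field or a superconducting phase difference destroys the reduction (2). Determining how these close the gap is the natural next problem.

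## Appendix

**Proof of Lemma 1.** Let $x_k$ be the displacement from $\varphi_k\rho$ to $z_k$ in exponential coordinates. Then

$$
x_{k+1}=d\varphi_1\,x_k+O(|x_k|^2+\sigma).
$$

With $J_k=J_k(\rho)$, (5) gives

$$
|x_j|\le C\sigma J_j+C(1+j)\ell+C\sum_{k<j}\frac{J_j}{J_k}\big(|x_k|^2+\sigma\big).
$$

We have $\sum_{k<j}J_k\le CJ_j$ and $\sum_k(1+k)^2/J_k\le C$. If the claimed bound holds for $k<j$ with a constant $C'$, the quadratic terms therefore contribute at most $CC'^2(\sigma^2J_j^2+\ell^2J_j)$. This is at most $\sigma J_j$ when $c$ is small, which closes the induction. Since $j\le C\ln(1/\sigma)$, the sum $\sum_{k<j}|x_k|^\alpha$ is bounded for every $\alpha>0$. The second claim follows from the Hölder continuity of $\bar\lambda^u$. ∎

**Proof of Lemma 2.** We treat $X_+$; the other case follows by reversing time. Put $\ell'=Cre^{2\Lambda_1m}=h^{1/2-O(\delta)}$. The set $y_u(B)$ lies within $O(\ell')$ of zero, so it suffices to consider intervals $I\subset[-C\ell',C\ell']$.

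The strong unstable foliation is minimal. Hence every unstable arc longer than some $\ell_0$ meets $\{\bar a>3\eta\}$. Take the arc of the unstable manifold of $\rho_0$ that lies over the middle third of $I$. Flow it until its length has permanently exceeded $\ell_0$, and among the next $k_0+1$ integer times choose $j\notin I_+$. The image has bounded length. By bounded distortion, the arc contains a point $\rho_*$ with

$$
\bar a(\varphi_j\rho_*)>3\eta,\qquad J_j(\rho_*)\le C/|I| .
$$

Suppose that $\rho\in B$ and $|y_u(\rho)-y_u(\rho_*)|\le\nu|I|$. The displacement from $\rho_*$ to $\rho$ has length $O(\ell')$. If $\alpha$ is a Hölder exponent of the splitting, its $E_u(\rho_*)$-component is at most $C\nu|I|+C\ell'^{\,1+\alpha}$. For small $\delta$ we have $\ell'^{\,1+\alpha}\ll1/R$, so Lemma 1 applies with $\sigma=C\nu|I|$. It gives

$$
d(\varphi_j\rho,\varphi_j\rho_*)\le C\nu+o(1),\qquad J_i(\rho)\le C/|I|\quad(i\le j).
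$$

If $\nu$ is small, then $\bar a(\varphi_j\rho)>2\eta$. If $|I|$ is at least a large multiple of $1/R$, then $j<n_+(\rho)$. Thus $\rho\notin X_+$, and $I$ contains the required hole. ∎

**Proof of Lemma 4.** Closed geodesics are dense, so there is a periodic point $\rho_{\rm p}$ over $\Omega$. For a positive fraction of the integers $j\ge0$, the value $\bar a(\varphi_j\rho_{\rm p})$ exceeds a constant $2c$. Choose $s_0$ and $d_0$ so small that $\bar a$ varies by less than $c$ over distances $C(s_0+d_0)$, and that $d(\rho_{\rm p},K)\ge4d_0$.

We may decrease $d_0$ further, depending on $\delta$. The ergodic theorem and the Brin–Katok local entropy formula [22] then provide at least $e^{2N(s_\mu-\delta)}$ orbit segments in $K$, parametrized by $[-N,N]$, with two properties. Any two of them are more than $4d_0$ apart at some time. On each of them, the logarithm of the stretching over any subinterval of length $t$ is at most $\lambda_\mu t+\delta N$.

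The flow is mixing, so it has the specification property [19]. There is thus an integer $C_0$ such that, for each segment, some orbit follows it within $d_0/2$ during $[-N,N]$, and then follows $\varphi_{t-N-C_0}\rho_{\rm p}$ within $d_0/2$ during $[N+C_0,N+m+1]$.

Let $D$ be the set of points that stay within $d_0/2$ of one of these orbits throughout $[-N,N+m+1]$. Different segments give disjoint sets. By the volume lemma [21], each has volume comparable to the inverse of the total stretching, and hence at least $e^{-n\lambda_\mu-C\delta L}$. This gives the volume bound.

By bounded distortion, $J_t\le e^{n\lambda_\mu/2+C\delta L}$ in the range of (a). This is at most $R$ for small $\delta$, because $\lambda_\mu<\lambda'$. An orbit that follows a segment of $K$ during $[-N,N]$ lies within $Ce^{-\Lambda_0(N-|t|)}$ of $K$ at time $t$. For $|t|\le n/2+1$ this is at most $Ch^{5\epsilon}\le h^\epsilon$. The rest of (b), and (c), hold by construction. ∎

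## References

[1] N. Argaman and A. Zee, Phys. Rev. B **54**, 7406 (1996); cond-mat/9603136.

[2] J. A. Melsen, P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Europhys. Lett. **35**, 7 (1996).

[3] A. Lodder and Yu. V. Nazarov, Phys. Rev. B **58**, 5783 (1998).

[4] İ. Adagideli and C. W. J. Beenakker, Phys. Rev. Lett. **89**, 237002 (2002); cond-mat/0202206.

[5] M. G. Vavilov and A. I. Larkin, Phys. Rev. B **67**, 115335 (2003).

[6] P. G. Silvestrov, M. C. Goorden and C. W. J. Beenakker, Phys. Rev. Lett. **90**, 116801 (2003).

[7] T. Micklitz and A. Altland, *Microscopic theory of the Andreev gap*, arXiv:0901.3137.

[8] D. Waltner, J. Kuipers and K. Richter, arXiv:1007.1595; J. Kuipers *et al.*, *The density of states of chaotic Andreev billiards*, arXiv:1004.1327.

[9] C. W. J. Beenakker, *Andreev billiards*, Lect. Notes Phys. **667**, 131 (2005); cond-mat/0406018.

[10] J.-F. Bony, N. Burq and T. Ramond, C. R. Math. **348**, 1279 (2010).

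[11] S. Nonnenmacher and M. Zworski, Acta Math. **203**, 149 (2009).

[12] J. Bourgain and S. Dyatlov, Ann. of Math. **187**, 825 (2018).

[13] S. Dyatlov and L. Jin, Acta Math. **220**, 297 (2018); L. Jin, Commun. Math. Phys. **373**, 771 (2020).

[14] S. Dyatlov, L. Jin and S. Nonnenmacher, J. Amer. Math. Soc. **35**, 361 (2022).

[15] N. Anantharaman, Ann. of Math. **168**, 435 (2008).

[16] S. Dyatlov and A. Waters, Appl. Math. Res. Express **2016**, 68.

[17] D. Wei, Sci. China Math. **64**, 507 (2021).

[18] M. Zworski, *Semiclassical Analysis* (AMS, 2012); M. Combescure and D. Robert, *Coherent States and Applications in Mathematical Physics* (Springer, 2012).

[19] T. Fisher and B. Hasselblatt, *Hyperbolic Flows* (EMS, 2019).

[20] Yu. Kifer, Trans. Amer. Math. Soc. **321**, 505 (1990).

[21] R. Bowen and D. Ruelle, Invent. Math. **29**, 181 (1975).

[22] M. Brin and A. Katok, in *Geometric Dynamics*, Lect. Notes Math. **1007**, 30 (1983).
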